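\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Rb}{\bar R}
\newcommand{\ao}{\alpha_\circ}
\newcommand{\aT}{\alpha_{\mathrm T}}
\newcommand{\aF}{\alpha_{\mathrm F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defs}{Definition}

\begin{document}

\title{The High Rate Asynchronous Capacity of Training-Based Schemes with Preamble-Sized Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study asynchronous communication over discrete memoryless channels whose idle noise can produce every output symbol. We call a scheme training-based if its codewords share a preamble and each decision to stop reads a predetermined set of outputs no larger than the preamble. The data symbols may help detection. For every such channel we determine the largest asynchronism exponent of these schemes at all rates close enough to the synchronous capacity. It is achieved with a preamble and a postamble.

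Earlier work treats the subclass in which the outputs read form a window at a fixed lag. For that subclass we improve the known linear upper bound whenever it differs from the known lower bound, show that the lower bound is not tight in general, and find the exact slope at capacity for a family of binary channels.
\end{abstract}

\section{Model and Review of Results}

We use the model of Tchamkerten, Chandar, and Wornell \cite{TCW09}. A discrete memoryless channel $Q$ has finite alphabets $\mathcal X$ and $\mathcal Y$, rows $Q_x\triangleq Q(\cdot|x)$, and an idle input $\star\in\mathcal X$. Its synchronous capacity $C$ is attained by an input distribution $P_C$, whose output distribution is $Q_C$. Logarithms are natural. \emph{Throughout the paper we assume that $C>0$ and that $Q_\star(y)>0$ for all $y\in\mathcal Y$.}

A message $m$ is drawn uniformly from $M\ge2$ possibilities and mapped to a codeword of length $N$. Transmission begins at a time $\nu$ that is uniform on $\{1,\dots,A\}$, independent of $m$, and unknown to the receiver. Outside the $N$ instants of transmission the input is $\star$. The receiver watches the outputs, stops at a stopping time $\tau\le A+N-1$, and names a message on the basis of what it has seen. The rate is $(\ln M)/\Delta$, where $\Delta\triangleq\ex(\tau-\nu)^+$. Delay and error probability are averaged over $m$ and $\nu$.

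\begin{defs}
An $(R,\alpha)$ coding scheme is a sequence of codes, indexed by $N$, for which $N^{-1}\ln A\to\alpha$, the error probability tends to zero, and $\liminf(\ln M)/\Delta\ge R$.
\end{defs}

Write $\Rb\triangleq1-R/C$, $D_x\triangleq D(Q_x\|Q_\star)$, $d_C\triangleq D(Q_C\|Q_\star)$, and
\begin{equation*}
m_1\triangleq\max_x\min_V\max\{D(V\|Q_x),D(V\|Q_\star)\},\qquad
\ao\triangleq\max_xD_x,\qquad
m_2\triangleq-\ln\min_yQ_\star(y),
\end{equation*}
where $V$ ranges over distributions on $\mathcal Y$. Then $0<m_1\le\ao\le m_2<\infty$. The constant $\ao$ is the synchronization threshold of \cite{TCW09}.

Unrestricted schemes reach rate $C$ with a positive exponent whenever $Q_C\ne Q_\star$ \cite[Theorem~2]{TCW13}. Schemes that send a common preamble and search for it through a sliding window of the same length do not. We call the latter \emph{fixed-window} schemes (Definition~\ref{def:training}) and write $\aF(R)$ for the supremum of their exponents at rate $R$. The following is known.

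\begin{thm}[\cite{CTW09,TCW13}]\label{thm:known}
Let $R\in(0,C]$.
\begin{itemize}
\item[a)] \cite[Theorem~2]{CTW09} Suppose a fixed-window $(R,\alpha)$ scheme satisfies, for some $\varepsilon>0$ and all $N$ and $k$,
\begin{equation}\label{eq:iii}
\pr(\tau\ge k+2N-1\mid\tau\ge k+N,\ \nu=k)\ge\varepsilon .
\end{equation}
Then $\alpha\le m_1\Rb$.\footnote{In \cite{CTW09} the constant is written as $\max_P\min_W\max\{D(W\|Q|P),D(W\|Q_\star|P)\}$. Point masses $P$ show that this is at least $m_1$, and choosing $W$ row by row shows that it is at most $m_1$.}
\item[b)] \cite[Theorem~6]{TCW13} Without \eqref{eq:iii}, $m_1\Rb\le\aF(R)\le m_2\Rb$.\footnote{Reference \cite{TCW13} maximizes delay and error probability over messages. Our upper bounds are proved for averages and our codes meet the maximal criterion, so our results hold under both conventions. That reference also combines $m_2\Rb$ with a bound valid for all schemes. The latter can be combined with ours in the same way, and may be the smaller one at low rates.}
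\end{itemize}
\end{thm}

Condition \eqref{eq:iii} forbids the symbols after the preamble from helping detection. To our knowledge, the gap between $m_1$ and $m_2$ that opens when it is removed has not been narrowed since \cite{TCW13}. Related work studies miss and false alarm exponents in a slotted model \cite{WCCW,WM}, or measures rate by codeword length or cost rather than by expected delay \cite{Pol,CTT}.

In the next section we remove \eqref{eq:iii}, and we also let the detector read any predetermined set of outputs no larger than the preamble. For this wider class, Theorem~\ref{thm:main} gives the exact exponent on an interval of rates ending at $C$. Theorem~\ref{thm:fixed} returns to fixed-window schemes. It replaces $m_2$ by a constant that is strictly smaller unless $m_1=m_2$, and it gives a new lower bound near capacity. Two corollaries identify cases in which our bounds for fixed-window schemes are tight.

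\section{Training-Based Schemes}

A training-based receiver runs a detector at every instant, and decodes when the detector first fires. The only limit we place on the detector is the number of outputs it reads.

\begin{defs}\label{def:training}
A coding scheme is \emph{training-based} if, for some $\eta\in[0,1]$ and with $L\triangleq\lfloor\eta N\rfloor$,
\begin{itemize}
\item[i.] all codewords agree in their first $L$ symbols;
\item[ii.] $\tau=\min\{t:S_t=1\}$, where $S_{A+N-1}=1$ and each test $S_t\in\{0,1\}$ is a function of the outputs at times in $B_t$ and of the receiver's private randomness. The sets $B_t\subset\{1,\dots,t\}$ are deterministic, and $|B_t|\le L$.
\end{itemize}
It is a \emph{fixed-window} scheme if, in addition, $B_t\subset\{t-N+1,\dots,t-N+L\}$ for all $t$.\footnote{The window condition is phrased in \cite{CTW09} as a conditional independence property of $\{\tau=t\}$. We state it in the form in which the proof there uses it.} We write $\aT(R)$ for the supremum of the exponents of training-based schemes of rate $R$.
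\end{defs}

Clearly $\aF\le\aT$. The symbols after the preamble are arbitrary, and the rule that names the message may use all outputs up to time $\tau$.

Our bounds involve two functions. Let $\cD_r\triangleq\{V:D(V\|Q_\star)\le r\}$, which is a convex set, and define
\begin{equation*}
E_x(r)\triangleq\min_{V\in\cD_r}D(V\|Q_x),\qquad E(r)\triangleq\max_xE_x(r).
\end{equation*}
Thus $E(r)$ is the best miss exponent that a known symbol provides at false alarm exponent $r$. Fix minimizers $W_r(\cdot|x)$ that depend on $x$ only through $Q_x$. The function $E$ is convex and nonincreasing, is positive (possibly infinite) below $\ao$, and vanishes at $\ao$. The definition of $m_1$ gives
\begin{equation}\label{eq:Em1}
E(r)\ge m_1\ \text{ for }r<m_1,\qquad E(r)\le m_1\ \text{ for }r\ge m_1 .
\end{equation}

The second function will bound the miss exponent that data symbols can gain per channel use they waste:
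\begin{equation}\label{eq:g}
g(r)\triangleq\sup_{P:\,P_Y\notin\cD_r}\ \inf_{\substack{Z:\,P_Z\in\cD_r\\ I(X;Y,Z)<C}}\ \frac{D(P_{Z|X}\|Q|P)}{1-I(X;Y,Z)/C}.
\end{equation}
Here $(X,Y)$ has law $P(x)Q(y|x)$, and $Z$ is a $\mathcal Y$-valued random variable jointly distributed with $(X,Y)$. We use the conventions $\sup\emptyset=0$, $\inf\emptyset=\infty$, and $c/\infty=0$. The function $g$ is nonincreasing and $g(\ao)=0$. Point masses $P$ show that $g\ge E$. Finally, set
\begin{align*}
\Phi(R)&\triangleq\sup_{0<r<\ao}\frac{\Rb\,r}{1+\Rb\,(r/E(r)-1)^+},\\
m_3&\triangleq\sup_{0<r<\ao}\frac{r}{1+(r-E(r))^+/g(r)},\\
m_4&\triangleq\sup_{0<r<\ao}\frac{r}{1+\bigl(r-(2-r/\ao)E(r)\bigr)^+/g(r)}.
\end{align*}

\begin{thm}\label{thm:main}
Let $C>0$ and let $Q_\star$ have full support. For all $R\in(0,C]$,
\begin{equation}\label{eq:main}
\Phi(R)\le\aT(R)\le\max\{\Phi(R),\,m_3\Rb\}.
\end{equation}
There is an $R_0<C$, depending on the channel, such that
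\begin{equation*}
\aT(R)=\Phi(R)\qquad\text{for all }R\in[R_0,C].
\end{equation*}
Moreover, $\aT(R)\le\ao\Rb$ at all rates, and $\aT(R)/\Rb\to\ao$ as $R\uparrow C$.
\end{thm}

The scheme that achieves $\Phi$ sends a preamble, an ordinary capacity-achieving code, and a postamble. The receiver nearly always stops at about the time the data end. The postamble is needed only in the rare event that the preamble is missed, so it adds a negligible amount to the expected delay.

For the next theorem, let $r_0$ be the supremum of those $r>0$ for which some input $x$ satisfies
\begin{equation}\label{eq:r0}
\bar\theta\triangleq1-r/D_x>0\quad\text{and}\quad E_x(r)+\bar\theta E_x(r/\bar\theta)\ge r .
\end{equation}

\begin{thm}\label{thm:fixed}
Let $C>0$ and let $Q_\star$ have full support. In addition to the upper bound in \eqref{eq:main}, fixed-window schemes satisfy
\begin{equation}\label{eq:fixed}
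\aF(R)\le m_4\Rb\quad\text{for }R\in(0,C],\qquad
\liminf_{R\uparrow C}\frac{\aF(R)}{\Rb}\ge\max\{r_0,d_C\}.
\end{equation}
The constants obey $m_1\le m_3\le m_4\le\ao\le m_2$, and $m_4<\ao$ unless $m_1=\ao$. In particular, $m_4<m_2$ unless $m_1=m_2$.
\end{thm}

The theorems are proved in the last three subsections. We first draw two consequences. The first gives channels on which $\aT$ is known at every rate, and on which \eqref{eq:iii} can be deleted from Theorem~\ref{thm:known}a) at low rates.

\begin{cor}\label{cor:all}
If $m_3=m_1$, then $\aT=\Phi$ on all of $(0,C]$, and $\aF(R)=\aT(R)=m_1\Rb$ for $0<R\le Cm_1/\ao$.

The hypothesis holds for the binary symmetric channel with any crossover probability $p\in(0,1/2)$ and a third input $\star$ whose output is uniform. For this channel $m_1/\ao\ge1/4$.
\end{cor}

\begin{IEEEproof}
By \eqref{eq:Em1}, $\Phi(R)\ge m_1\Rb$, so the first claim follows from \eqref{eq:main}. Let $m_1<r<\ao$. Convexity gives $E(r)\le m_1(\ao-r)/(\ao-m_1)$, that is,
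\begin{equation}\label{eq:chord}
\frac{r-E(r)}{r-m_1}\ge\frac{\ao}{\ao-m_1}.
\end{equation}
If $\Rb\ge1-m_1/\ao$, then \eqref{eq:chord} and $E(r)\le m_1$ give $\Rb(r/E(r)-1)\ge r/m_1-1$. Hence $\Phi(R)=m_1\Rb$, which matches the lower bound in Theorem~\ref{thm:known}b).

For the binary symmetric channel, label the outputs $\pm1$ and put $\sigma=1-2p$. Let $d(v\|w)$ be the divergence between the laws on $\{\pm1\}$ with means $v$ and $w$, and let
\begin{equation*}
j(v)\triangleq d(v\|0)=\sum_{i\ge1}\frac{v^{2i}}{2i(2i-1)} .
\end{equation*}
Then $C=\ao=j(\sigma)$. Bounding the inner maximum in $m_1$ from below by the average of its two terms, and using $\binom{2i}{i}4^{-i}\ge1/(2i)$, we get
\begin{equation*}
m_1\ge-\frac12\ln\frac{1+\sqrt{1-\sigma^2}}2=\sum_{i\ge1}\binom{2i}{i}\frac{\sigma^{2i}}{4i\cdot4^i}\ge\sum_{i\ge1}\frac{\sigma^{2i}}{8i^2}\ge\frac C4 .
\end{equation*}

Fix $r\in(m_1,C)$ and write $r=j(s\sigma)$ with $0<s<1$, so that $E(r)=d(s\sigma\|\sigma)$. Since $j$ has nonnegative coefficients, $\ln j(e^z)$ is convex in $z$. Hence $j(s\sigma)/j(\sigma)\ge j(s)/j(1)$, and
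\begin{equation}\label{eq:rC}
\frac rC\ge\max\Bigl\{\frac14,\ \frac{s^2/2+s^4/12}{\ln2}\Bigr\}.
\end{equation}
Also $-E'(r)=j'(\sigma)/j'(s\sigma)-1\ge1/s-1$, because $j'$ is convex on $[0,1)$ and $j'(0)=0$. By convexity of $E$ and \eqref{eq:Em1}, $m_1-E(r)\ge(r-m_1)(1/s-1)$. Together with \eqref{eq:chord}, this gives
\begin{equation}\label{eq:slope}
\frac{r-E(r)}{r-m_1}\ge\max\Bigl\{\frac1s,\frac43\Bigr\}.
\end{equation}

Now let $P$ have output mean $w$ with $|w|>s\sigma$, and put $\rho=s\sigma/|w|\in[s,1)$. Obtain $Z$ by flipping $Y$ independently with probability $(1-\rho)/2$. Then $P_Z\in\cD_r$, and
\begin{equation*}
C-I(X;Y,Z)=C-I(X;Y)\ge j(w)\ge\frac r{\rho^2},\qquad
D(P_{Z|X}\|Q|P)\le d(\rho\sigma\|\sigma)\le E(r)\frac{1-\rho}{1-s}.
\end{equation*}
Therefore $g(r)\le m_1Cc(s)/r$, where $c(s)\triangleq\max_{s\le\rho\le1}\rho^2(1-\rho)/(1-s)$. This maximum equals $4/(27(1-s))$ for $s\le2/3$ and $s^2$ for $s>2/3$. By \eqref{eq:rC}:
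\begin{itemize}
\item if $s\le5/8$, then $s\,c(s)\le20/81<1/4\le r/C$;
\item if $5/8<s\le2/3$, then $s\,c(s)\le8/27<0.3\le r/C$;
\item if $s>2/3$, then $Cc(s)/r\le(\ln2)/(1/2+1/27)<4/3$.
\end{itemize}
In each case \eqref{eq:slope} yields $g(r)\le m_1(r-E(r))/(r-m_1)$. This says that the term indexed by $r$ in the definition of $m_3$ is at most $m_1$. The terms with $r\le m_1$ are trivially at most $m_1$.
\end{IEEEproof}

On other channels, deleting \eqref{eq:iii} changes the answer by an arbitrarily large factor.

\begin{cor}\label{cor:slope}
If $g(d_C)\le d_C/2$, then $\aF(R)\le d_C\Rb$ for all $R\in(0,C]$, and $\aF(R)/\Rb\to d_C$ as $R\uparrow C$.

The hypothesis holds for the binary channel with inputs $\{\star,1\}$, outputs $\{0,1\}$, $Q(1|1)=b$, and $Q(1|\star)=q$, for any fixed $b\in(0,1)$ and all sufficiently small $q>0$. For this channel $d_C/m_1\to\infty$ as $q\to0$.
\end{cor}

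\begin{IEEEproof}
For $d_C<r<\ao$ we have $E(r)\le g(r)\le d_C/2$, so $(r-2E(r))/g(r)\ge(r-d_C)/d_C$. Hence $m_4\le d_C$, and \eqref{eq:fixed} gives the first claim.

For the binary channel, let $\pi=P(1)$ and $w=q+\pi(b-q)$, and let $\pi_C$ and $w_C$ be their values under $P_C$. Then $P_Y\notin\cD_{d_C}$ exactly when $w>w_C$. In that case, obtain $Z$ by replacing $Y$ with an independent sample from $Q_\star$ with probability $(w-w_C)/(w-q)$. Then $P_Z=Q_C$. Only the row of input $1$ changes, and its parameter moves by $(w-w_C)/\pi$. The $\chi^2$ bound on divergence and Pinsker's inequality give
\begin{equation*}
D(P_{Z|X}\|Q|P)\le\frac{(w-w_C)^2}{\pi_Cb(1-b)},\qquad
C-I(X;Y,Z)\ge D(P_Y\|Q_C)\ge2(w-w_C)^2 .
\end{equation*}
Thus $g(d_C)\le C/(2\pi_Cb(1-b))$. As $q\to0$, the capacity stays bounded away from zero, and so does $\pi_C$ because $H(P_C)\ge C$. Hence $g(d_C)$ stays bounded, as does $m_1\le D(Q_\star\|Q_1)$. On the other hand, $d_C\ge\pi_Cb\ln(1/q)-\ln2\to\infty$.
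\end{IEEEproof}

As a last example, take the binary symmetric channel with crossover probability $p\in(0,1/2)$ and $\star=0$. Here $E(m_1)=m_1$, and $2m_1=-2\ln\sum_y\sqrt{Q_0(y)Q_1(y)}<\ao$ by Jensen's inequality. So \eqref{eq:r0} holds strictly at $r=m_1$, and $r_0>m_1$ by continuity. The lower bound in Theorem~\ref{thm:known}b) is therefore not tight near capacity, for any $p$.

To bound $g$ on this channel, write $r=D(\mathrm{Ber}(v)\|\mathrm{Ber}(p))$ with $1/2<v<1-p$. Obtain $Z$ by replacing $Y$ with a fresh noise sample, with the probability that turns $Q_1$ into $\mathrm{Ber}(v)$. This gives $g(r)\le CE(r)/(\ln2-h(v))$, where $h$ is the binary entropy. For $p=0.1$, numerical evaluation of the resulting one-variable expressions gives $m_3<0.701$, $m_4<0.73$, and $r_0>0.58$, and shows that one may take $R_0=0.91\,C$. Theorem~\ref{thm:known} confines the limit points of $\aF(R)/\Rb$ at capacity to $[0.51,\,2.31]$. Theorem~\ref{thm:fixed} confines them to $[0.58,\,0.73]$.

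\subsection*{Proof of the Upper Bounds in \eqref{eq:main} and \eqref{eq:fixed}}

As in \cite{CTW09}, the starting point is that a missed codeword costs a delay of order $A$. We bound the miss probability from below by a change of measure through an auxiliary channel, a technique that goes back to Haroutunian \cite{Har}. We also give the auxiliary output to the receiver when counting information, in the spirit of auxiliary receiver arguments \cite{GN}. The step particular to our problem is to choose the auxiliary channel symbol by symbol from the posterior law of the next input, and to charge its cost to the rate lost at that symbol.

Fix a training-based $(R,\alpha)$ scheme with $R\in(0,C]$ and $\alpha>0$. Let $\pr_k$, $\epsilon_k$, and $\Delta_k$ be the law, the error probability, and the expected delay given $\nu=k$, all averaged over messages. Let $\pr_\star$ be the law under which all outputs are i.i.d.\ $Q_\star$.

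\emph{Step 1: Choice of a starting time.}
Outputs before time $k+L$ are independent of the message under $\pr_k$, and $M\ge2$. Hence
\begin{equation}\label{eq:early}
\pr_k(\tau<k+L)\le2\epsilon_k .
\end{equation}
Let $\epsilon$ be the average error probability, $\zeta=\max\{\sqrt\epsilon,1/N\}$, and $t_0=\lfloor(1-\zeta)A\rfloor$. Some $k'>t_0$ has $\epsilon_{k'}\le\zeta$. Since $\pr_{k'}$ and $\pr_\star$ agree up to time $t_0$, \eqref{eq:early} gives
\begin{equation}\label{eq:fa}
\pr_\star(\tau\le t_0)\le2\zeta .
\end{equation}

Let $\cT_k$ be the set of $t\le t_0$ for which $B_t$ meets $\{k,\dots,k+N-1\}$. Each $t$ lies in at most $LN\le N^2$ of these sets. So the averages over $k$ of $|\cT_k|$ and of $\pr_\star(\tau\in\cT_k)$ are at most $N^2$ and $N^2/A$, respectively. By Markov's inequality, all but a fraction $O(\zeta)$ of the values of $k$ satisfy
\begin{equation}\label{eq:good}
k\le(1-2\zeta)A,\qquad\epsilon_k\le\zeta,\qquad|\cT_k|\le N^3,\qquad\pr_\star(\tau\in\cT_k)\le N^3/A .
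\end{equation}
For each large $N$, fix such a $k$ with the smallest $\Delta_k$. Then $\Delta_k\le(1+o(1))\Delta$, so $\ln M\ge(R-o(1))\Delta_k$.

From now on, $X_i$ and $Y_i$ denote the input and output at \emph{position} $i\in\{1,\dots,N\}$ of the codeword, that is, at time $k+i-1$. Let $O$ collect all other outputs and the receiver's private randomness. It is independent of $m$, and has the same law under $\pr_k$ and $\pr_\star$.

Call position $i$ \emph{active} if $i>L$ and $\tau\ge k+i-1$. This event is determined by $(O,Y^{i-1})$. Let $n$ be the expected number of active positions under $\pr_k$. Among the outputs seen by the receiver, only the active ones carry information about $m$, and each carries at most $C$ given the past. Fano's inequality and \eqref{eq:early} therefore give
\begin{equation}\label{eq:fano0}
(1-\zeta)\ln M-\ln2\le nC,\qquad\Delta_k+1\ge(1-2\zeta)L+n .
\end{equation}
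In particular $\Delta_k=O(N)$. Since $\Delta_k\ge(t_0-k)\pr_k(\tau>t_0)$ and $t_0-k\ge A/N-1$,
\begin{equation}\label{eq:miss}
\pr_k(\tau>t_0)\le e^{-\alpha N+o(N)} .
\end{equation}

Pass to a subsequence along which $(L+n)/N$ converges, say to $\delta\le1$. By \eqref{eq:fano0},
\begin{equation}\label{eq:M}
\ln M\ge R\delta N-o(N)
\end{equation}
and $R\delta\le C(\delta-\eta)$. Define $\beta\triangleq1-\delta$ and $u\triangleq\delta\Rb-\eta$. These are the fraction of the codeword that comes after the stopping time and the fraction wasted among the active positions. They satisfy
\begin{equation}\label{eq:budget}
\beta\ge0,\qquad u\ge0,\qquad\eta+u+\Rb\beta=\Rb .
\end{equation}

\emph{Step 2: Outputs that the tests cannot detect.}

\begin{lem}\label{lem:blind}
Let $r>0$ and $\theta\ge0$ satisfy $\theta r<\alpha$. For each $N$, let $\tilde\pr$ be a law of $(O,Z^N)$ under which $O$ has its usual law and, for every $i$, the conditional law of $Z_i$ given $(O,Z^{i-1})$ lies in $\cD_r$. Run the tests with $Z^N$ in place of $Y^N$. Then, with $\tilde\pr$-probability tending to one, no test $S_t$ with $t\le t_0$ that reads at most $\theta N$ positions of the codeword fires.
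\end{lem}

\begin{IEEEproof}
Let $\cG$ be the event that no test with $t\le t_0$ and $t\notin\cT_k$ fires. It depends on $O$ alone, so $\tilde\pr(\cG)\ge1-2\zeta$ by \eqref{eq:fa}.

Choose $r'>r$ with $\theta r'<\alpha$. As $s\downarrow0$, the R\'enyi divergence $s^{-1}\ln\sum_yV(y)^{1+s}Q_\star(y)^{-s}$ decreases to $D(V\|Q_\star)$. The convergence is uniform in $V$ by Dini's theorem. So for some $s>0$,
\begin{equation}\label{eq:renyi}
\sum_yV(y)^{1+s}Q_\star(y)^{-s}\le e^{sr'}\qquad\text{for all }V\in\cD_r .
\end{equation}

Take $t\in\cT_k$, let $B$ be the set of codeword positions that $S_t$ reads, and suppose $|B|\le\theta N$. Let $\lambda$ be the density of the law of $(O,Z_B)$ under $\tilde\pr$ with respect to its law under pure noise. Because $\cD_r$ is convex, the law of each coordinate of $Z_B$, given $O$ and the earlier coordinates of $Z_B$, lies in $\cD_r$. Applying \eqref{eq:renyi} to one coordinate at a time, starting with the last, gives $\ex_\star\lambda^{1+s}\le e^{sr'\theta N}$.

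The event $\cG\cap\{S_t=1\}$ depends only on $(O,Z_B)$, and it implies $\tau\in\cT_k$. By H\"older's inequality and \eqref{eq:good},
\begin{equation*}
\tilde\pr(\cG\cap\{S_t=1\})\le\pr_\star(\tau\in\cT_k)^{\frac s{1+s}}\bigl(\ex_\star\lambda^{1+s}\bigr)^{\frac1{1+s}}\le\Bigl(\frac{N^3e^{r'\theta N}}A\Bigr)^{\frac s{1+s}} .
\end{equation*}
This is exponentially small. A union bound over the at most $N^3$ elements of $\cT_k$ completes the proof.
\end{IEEEproof}

\emph{Step 3: The cost of producing such outputs.}

\begin{lem}\label{lem:key}
If $0<r\le\ao$, $\eta r<\alpha$, and $g(r)<\infty$, then
\begin{equation}\label{eq:key}
\alpha\le(\eta+\beta)E(r)+u\,g(r).
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $g'>g(r)$. For every input distribution $P$ there is a channel $\Gamma_P(y,z|x)$, with first marginal $Q$, such that for $X\sim P$
\begin{equation}\label{eq:kernel}
P_Z\in\cD_r,\qquad D(P_{Z|X}\|Q|P)\le g'\,\bigl(1-\iota(P)/C\bigr),\qquad\text{where }\iota(P)\triangleq I(X;Y,Z).
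\end{equation}
Indeed, take $Z=Y$ if $P_Y\in\cD_r$, and use \eqref{eq:g} otherwise.

Draw $m$ and $O$, and then generate $(Y_i,Z_i)$ for $i=1,\dots,N$ as follows. Let $\cF_{i-1}$ be generated by $(O,Y^{i-1},Z^{i-1})$, and let $P_i$ be the conditional law of $X_i$ given $\cF_{i-1}$. Whether $i$ is active is decided by running the receiver on $(O,Y^{i-1})$.
\begin{itemize}
\item If $i$ is active, draw $(Y_i,Z_i)$ from $\Gamma_{P_i}(\cdot,\cdot|X_i)$.
\item Otherwise, draw $Y_i$ from $Q_{X_i}$ and, independently, $Z_i$ from $W_r(\cdot|X_i)$.
\end{itemize}
In both cases $Y_i$ has law $Q_{X_i}$ given $m$ and $\cF_{i-1}$. So $(m,O,Y^N)$ has law $\pr_k$, and the expected number of active positions is $n$. In both cases the law of $Z_i$ given $\cF_{i-1}$ lies in $\cD_r$, and by convexity so does its law given $(O,Z^{i-1})$.

Let $\tilde\pr$ be the law of $(O,Z^N)$. Lemma~\ref{lem:blind} with $\theta=\eta$ shows that $\tilde\pr(\tau>t_0)\to1$, where $\tau$ is now computed from $(O,Z^N)$. Regard $\pr_k$ as the law of $(O,Y^N)$. Data processing and \eqref{eq:miss} give
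\begin{equation}\label{eq:lowD}
D(\tilde\pr\|\pr_k)\ge\tilde\pr(\tau>t_0)\ln\frac1{\pr_k(\tau>t_0)}-\ln2\ge\alpha N-o(N).
\end{equation}

We now bound the same divergence from above. Adjoining $m$ to both laws can only increase it. Apply the chain rule, and then condition each term further on $Y^{i-1}$, which again can only increase it by convexity. With $\mathcal I\triangleq\ex\sum_{i\text{ active}}\iota(P_i)$, we obtain from \eqref{eq:kernel}
\begin{equation}\label{eq:upD}
D(\tilde\pr\|\pr_k)\le\sum_{i=1}^N\ex\,D\bigl(P_{Z_i|m,\cF_{i-1}}\big\|Q_{X_i}\bigr)\le(N-n)E(r)+g'\,(n-\mathcal I/C).
\end{equation}

It remains to bound $\mathcal I$. Let $U_i=(Y_i,Z_i)$ if $i\le L$ or $i$ is active, and let $U_i$ be a blank symbol otherwise. Expand $I(m;O,U^N)$ by the chain rule, noting that $(O,U^{i-1})$ determines whether $i$ is active. The variable $O$, the preamble, and the blanks contribute nothing. When $i$ is active, $(O,U^{i-1})$ is the whole history $(O,Y^{i-1},Z^{i-1})$, and the contribution given that history is $\iota(P_i)$. Hence $I(m;O,U^N)=\mathcal I$. The decision made on the true outputs is a function of $(O,U^N)$, so Fano's inequality and \eqref{eq:M} give $\mathcal I\ge R\delta N-o(N)$.

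Therefore $n-\mathcal I/C\le uN+o(N)$, while $N-n=(\eta+\beta)N+o(N)$. Combine \eqref{eq:lowD} with \eqref{eq:upD}, and let $g'\downarrow g(r)$.
\end{IEEEproof}

\emph{Step 4: The upper bound in \eqref{eq:main}.}
Since $E(\ao)=g(\ao)=0$ and $\alpha>0$, Lemma~\ref{lem:key} rules out $\eta\ao<\alpha$. Thus $\alpha\le\eta\ao$, and $0<\eta\le\Rb$ by \eqref{eq:budget}.

Let $0<r<\alpha/\eta$. If $g(r)=\infty$, then $r\le m_3$, and so $\eta r\le m_3\Rb$. Otherwise put $G=\max\{E(r)/\Rb,\,g(r)\}$. By \eqref{eq:key} and \eqref{eq:budget},
\begin{equation*}
\eta\,(r-E(r))^+\le\beta E(r)+u\,g(r)\le G\,(\Rb\beta+u)=G\,(\Rb-\eta).
\end{equation*}
Solving for $\eta$ gives
\begin{equation*}
\eta r\le\frac{\Rb\,r}{1+(r-E(r))^+/G}\le\max\{\Phi(R),\,m_3\Rb\}.
\end{equation*}
Letting $r\uparrow\alpha/\eta$ proves the bound.

\emph{Step 5: The upper bound in \eqref{eq:fixed}.}
Suppose the scheme has a fixed window, and let $0<\theta<\alpha/\ao$. Then $\theta<\eta$. A test at a time $t\le k-1+N-L+\theta N$ reads at most $\theta N$ positions of the codeword. Lemma~\ref{lem:blind} applies to the true law $\pr_k$ with $r=\ao$, since every mixture of rows of $Q$ lies in $\cD_{\ao}$. So, with probability tending to one, none of these tests fires. It follows that $\delta\ge1-\eta+\theta$, and letting $\theta\uparrow\alpha/\ao$ gives $\beta\le\eta-\alpha/\ao$.

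Let $0<r<\alpha/\eta$, so that $\beta\le\eta(1-r/\ao)$. If $g(r)=\infty$, then $\eta r\le m_4\Rb$ as before. Otherwise \eqref{eq:key} and $u\le\Rb-\eta$ give
\begin{equation*}
\eta\,\bigl(r-(2-r/\ao)E(r)\bigr)^+\le g(r)\,(\Rb-\eta),
\end{equation*}
and again $\eta r\le m_4\Rb$. Let $r\uparrow\alpha/\eta$.\hfill\IEEEQEDclosed

\subsection*{Proof of the Lower Bounds in \eqref{eq:main} and \eqref{eq:fixed}}

Since $\Phi(C)=0$, we may assume $0<R<C$. We ignore rounding, which affects $O(1)$ symbols. The idea of stopping early and keeping the end of the codeword for rare misses appears in \cite{TCW13}, for channels with $\ao=\infty$.

All our schemes use the same random code. Fix an input $x$ and a small $\xi>0$. A codeword consists of $L$ copies of $x$, then $n$ data symbols drawn i.i.d.\ from $P_C$, and then copies of $x$ up to length $N$. Here $n$ is proportional to $N$, and $\ln M=n(C-2\xi)$. The tests will not depend on the data symbols of the codebook.

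\begin{lem}\label{lem:code}
Suppose that for some $\gamma>0$ the following hold, on average over the random code and uniformly in $\nu$.
\begin{itemize}
\item[(a)] Under pure noise, each test before time $A+N-1$ fires with probability at most $e^{-\gamma N+o(N)}$.
\item[(b)] With probability tending to one, no test that reads a codeword output fires before time $\nu+L+n-1$, and $\tau\le\nu+L+n+2\xi N$.
\item[(c)] $\pr(\tau>\nu+3N)\le e^{-\gamma N+o(N)}$.
\end{itemize}
Then these tests achieve every exponent $\alpha<\gamma$ at rate $Cn/(L+n)-O(\xi)$.
\end{lem}

\begin{IEEEproof}
By (a), a union bound over time, and (b), the receiver stops after all data have arrived with probability tending to one. By (b) and (c), $\Delta\le L+n+2\xi N+o(N)$.

On stopping, the receiver looks for a unique message whose data symbols $c^n$ satisfy
\begin{equation*}
\sum_{i=1}^n\ln\frac{Q(y_i|c_i)}{Q_C(y_i)}\ge n(C-\xi)
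\end{equation*}
for some run $y^n$ of consecutive outputs among the last $3N$. (The distribution $Q_C$ has full support because $D(Q_\star\|Q_C)\le C$.) The sent message passes with probability tending to one, by the law of large numbers. Any other codeword is independent of the outputs and of $\tau$, and its likelihood ratio has mean one for each fixed $y^n$. By Markov's inequality, some wrong message passes with probability at most $3NMe^{-n(C-\xi)}$, which tends to zero.

Finally, apply Markov's inequality to the pair consisting of codebook and message. In some codebook, a fraction at least $\xi/(1+\xi)-o(1)$ of the messages have uniformly vanishing error probability and expected delay at most $1+\xi$ times the ensemble average. Keep only these messages.
\end{IEEEproof}

In each construction below, the loss $O(\xi)$ in rate is removed by designing for a rate slightly above $R$. The exponents obtained are continuous in the design rate.

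For a set $B$ of times, let $\hat P_B$ be the empirical distribution of the outputs in $B$, and let $\Lambda(B)\triangleq|B|\,D(\hat P_B\|Q_\star)$. If these outputs are i.i.d.\ $V_0$, the method of types \cite{CK} gives, for any set $\mathcal S$ of distributions,
\begin{equation}\label{eq:types}
\pr(\hat P_B\in\mathcal S)\le(|B|+1)^{|\mathcal Y|}\exp\Bigl(-|B|\inf_{V\in\mathcal S}D(V\|V_0)\Bigr).
\end{equation}
In particular, $\pr_\star(\Lambda(B)>rL)\le e^{-rL+o(N)}$ whenever $|B|\le L$. Our tests disregard sets that contain nonpositive times.

\emph{The fast test.} Let $0<r<D_x$, $\theta=r/D_x$, and $\ell=n+(1-\theta)L+\xi N$. The fast test with threshold $r$ fires at time $t$ if $\Lambda(B)>rL$ for some interval $B$ of length at most $L$ that ends at $t-\ell$. It reads at most $L$ outputs and satisfies (a) with $\gamma=\eta r$.

To check (b), consider the intervals $B\subset\{\nu-L,\dots,\nu+L-1\}$. By Hoeffding's inequality and a union bound, with probability tending to one the symbol counts in all of them are within $N^{2/3}$ of their means. Then $\Lambda(B)=|B|\,D(\ex\hat P_B\|Q_\star)+o(N)$ uniformly in $B$. If $B$ contains $i$ preamble symbols, the first term is at most $iD_x$ by convexity, with equality when $B$ lies inside the preamble. So the test is silent for $\nu\le t-\ell\le\nu+\theta L-o(N)$, and it fires for all $t$ with $\nu+\theta L+o(N)\le t-\ell<\nu+L$. It thus starts to fire at time $\nu+L+n+\xi N+o(N)$. This gives (b), even if the test is run only once in every fixed number of instants.

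\emph{Achieving $\Phi$.} Fix $0<r'<r<\ao$ and an input $x$ with $E_x(r)=E(r)$. Since $E(r)>0$, we have $D_x>r$. Choose integers $J>a\ge1$ with $\kappa\triangleq J/a-1>(r/E(r)-1)^+$, and set
\begin{equation*}
\eta=\frac{\Rb}{1+\kappa\Rb},\qquad n=N-(1+\kappa)L .
\end{equation*}
Then $Cn/(L+n)=R$, and the postamble has length $\kappa L$. Cut the preamble and the postamble into blocks of length $L/a$. There are $J$ blocks in all.

At times $t\equiv0\pmod{J+1}$, run the fast test with threshold $r'$. At times $t\equiv j\pmod{J+1}$, $1\le j\le J$, run the following backup test. Let $B$ be the set of $L$ times that blocks $j,\dots,j+a-1$, numbered cyclically, would occupy if $\nu$ were $t-2N$. Fire if $\Lambda(B)>r'L$. Condition (a) holds with $\gamma=\eta r'$. Before time $\nu+N$ the backup tests read only noise, so (b) holds as well.

For (c), suppose $\tau>\nu+3N$. For each $j$, the $j$th backup test was run with a presumed starting time between $\nu$ and $\nu+J$, and it did not fire. A shift by at most $J$ changes the symbol counts by $O(1)$. By uniform continuity of $D(\cdot\|Q_\star)$, for large $N$ the outputs of each of the $J$ true cyclic groups have their empirical distribution in $\cD_r$. Every block belongs to exactly $a$ groups. So the empirical distribution of all $(1+\kappa)L$ training outputs is the average over the groups, and it also lies in $\cD_r$. By \eqref{eq:types}, this has probability at most
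\begin{equation*}
e^{-(1+\kappa)LE(r)+o(N)}\le e^{-rL+o(N)} .
\end{equation*}
Lemma~\ref{lem:code} now gives every exponent below $\Rb r'/(1+\kappa\Rb)$. Letting $r'\uparrow r$ and $\kappa\downarrow(r/E(r)-1)^+$, and optimizing over $r$, we get $\aT(R)\ge\Phi(R)$.

\emph{Fixed windows near capacity.} Let $0<r<D_x$ and $\bar\theta=1-r/D_x$. Take $\eta=\Rb/(1+\Rb)$ and $n=N-L-\bar\theta L-\xi N$. Run the fast test with threshold $r$ at every instant. Its lag is $\ell=N-L$, so this is a fixed-window scheme, and (a) and (b) hold with $\gamma=\eta r$. As $\xi\to0$, the ratio $n/(L+n)$ tends to $1-\eta/(1-\bar\theta\eta)$, which exceeds $R/C$.

If $\tau>\nu+3N$, then $\Lambda(B)\le rL$ for every interval $B$ of length at most $L$ inside the codeword. Apply this to the preamble, to the last $\bar\theta L$ symbols, and to $\lfloor n/L\rfloor$ disjoint intervals of $L$ data symbols. Over the random code, the outputs in these intervals are independent, and the data outputs are i.i.d.\ $Q_C$. By \eqref{eq:types}, condition (c) holds provided that
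\begin{equation*}
E_x(r)+\bar\theta E_x(r/\bar\theta)+\lfloor n/L\rfloor\min_{V\in\cD_r}D(V\|Q_C)\ge r .
\end{equation*}
This is true if \eqref{eq:r0} holds. It is also true if $r<d_C$, $D_x=\ao$, and $\Rb$ and $\xi$ are small, since the minimum is then positive and $n/L$ is large. In either case $\aF(R)\ge r\Rb/(1+\Rb)$ for $R$ close to $C$. This proves the lower bound in \eqref{eq:fixed}.

\emph{Fixed windows at all rates.} Corollary~\ref{cor:all} uses the known bound $\aF(R)\ge m_1\Rb$. For completeness we verify it under Definition~\ref{def:training}. Let $\xi<r<m_1$, and choose $x$ with $E_x(r)\ge m_1$, so that $D_x>r$. Put $\eta=\Rb$, $a=\lceil1/\xi\rceil$, and $n=N-L-L/a$. Let a test fire if the first $L/a$ outputs of its window have $\Lambda>\xi L/a$ and some initial segment of its window has $\Lambda>(r-\xi)L$. Then (a) holds with $\gamma=\eta(r-\xi)$.

A window that starts at least $L/a$ instants before $\nu$ fires with exponentially small probability, and at most $L$ such windows meet the codeword. The window that starts at $\nu$ fires with probability tending to one. This gives (b).

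For (c), cut the preamble into $a$ equal blocks. By convexity, $\Lambda$ is subadditive over disjoint sets. So if the whole preamble has $\Lambda>rL$, there is a first block with $\Lambda>\xi L/a$, and the window that starts at this block fires. The miss probability is therefore at most $e^{-LE_x(r)+o(N)}$, which gives (c). Let $\xi\downarrow0$ and $r\uparrow m_1$.\hfill\IEEEQEDclosed

\subsection*{Proof of the Remaining Claims of Theorems~\ref{thm:main} and~\ref{thm:fixed}}

The inequalities $m_1\le m_3\le m_4\le\ao$ and $m_1\Rb\le\Phi(R)\le\ao\Rb$ follow from the definitions and \eqref{eq:Em1}. With \eqref{eq:main} they give $\aT(R)\le\ao\Rb$. Because $E(r)>0$ for every $r<\ao$, we have $\Phi(R)/\Rb\to\ao$ as $R\uparrow C$. If $m_1=\ao$, the two sides of \eqref{eq:main} agree at every rate, and nothing is left to prove.

Suppose $m_1<\ao$. If $P_Y\notin\cD_r$, then
\begin{equation*}
I(X;Y)=\sum_xP(x)D_x-D(P_Y\|Q_\star)<\ao-r .
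\end{equation*}
Draw $Z$ from $W_r(\cdot|X)$, independently of $Y$ given $X$. Then $P_Z\in\cD_r$, and $I(X;Y,Z)$ is at most the entropy of the equivalence class of $X$, where inputs are equivalent if their rows are equal. This entropy is continuous in $P$, and it vanishes whenever $I(X;Y)$ does. By compactness, it is at most $C/2$ for all such $P$ once $r$ is close enough to $\ao$.

For these $r$ we have $g(r)\le2E(r)\le2m_1$, and
\begin{equation*}
r-(2-r/\ao)E(r)\ge r-(2-r/\ao)m_1,
\end{equation*}
where the right side tends to $\ao-m_1>0$ as $r\uparrow\ao$. So the terms in the definition of $m_4$ stay bounded away from $\ao$ when $r$ is near $\ao$. Every term is also at most $r$. Hence $m_3\le m_4<\ao$.

Since $\Phi(R)/\Rb\to\ao$, there is an $R_0<C$ such that $\Phi(R)\ge m_3\Rb$ on $[R_0,C]$. On this interval the two sides of \eqref{eq:main} coincide.\hfill\IEEEQEDclosed

\section*{Concluding Remarks}

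Chandar, Tchamkerten, and Wornell \cite{CTW09} introduced \eqref{eq:iii} to exclude two ways of helping the detector: biasing the data symbols, and sending a second preamble. For noise of full support and detectors that read one preamble length of outputs, Theorem~\ref{thm:main} settles what these are worth at high rates. A second training field, placed after the data, raises the slope at capacity from $m_1$ to the synchronization threshold $\ao$. Once that field is available, no design of the data symbols increases the exponent further. The exponent still vanishes at capacity, so training remains suboptimal at high rates whenever $Q_C\ne Q_\star$.

Two questions are left open. We have not determined $\aT$ below $R_0$ when $m_3>m_1$. For fixed-window schemes, our bounds meet in the situations of Corollaries~\ref{cor:all} and~\ref{cor:slope}, but a gap remains in general.

\begin{thebibliography}{10}

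\bibitem{TCW09}
A.~Tchamkerten, V.~Chandar, and G.~W. Wornell, ``Communication under strong asynchronism,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, 2009.

\bibitem{TCW13}
A.~Tchamkerten, V.~Chandar, and G.~W. Wornell, ``Asynchronous communication: Capacity bounds and suboptimality of training,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, pp. 1227--1255, 2013.

\bibitem{CTW09}
V.~Chandar, A.~Tchamkerten, and G.~W. Wornell, ``Training-based schemes are suboptimal for high rate asynchronous communication,'' in \emph{Proc. IEEE Inf. Theory Workshop}, Taormina, 2009, arXiv:0908.4051.

\bibitem{WCCW}
D.~Wang, V.~Chandar, S.-Y. Chung, and G.~W. Wornell, ``Error exponents in asynchronous communication,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{WM}
N.~Weinberger and N.~Merhav, ``Codeword or noise? Exact random coding exponents for joint detection and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.

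\bibitem{Pol}
Y.~Polyanskiy, ``Asynchronous communication: Exact synchronization, universality, and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{CTT}
V.~Chandar, A.~Tchamkerten, and D.~Tse, ``Asynchronous capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{Har}
E.~A. Haroutunian, ``Lower bound for error probability in channels with feedback,'' \emph{Probl. Peredachi Inf.}, vol.~13, no.~2, 1977.

\bibitem{GN}
A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. New York: Academic Press, 1981.

\end{thebibliography}

\end{document}
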